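# The Approximability of Discrete Gate Sizing and Cell Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which guarantees on delay and power are attainable in polynomial time for discrete cell selection. Fix any finite library of positive delay and power tables, convex or not, and admit every timing graph whose edge delays are nonnegative combinations of these tables, applied to arbitrary gates. Unless P = NP, the attainable guarantees are, up to an arbitrarily small error, those given by the integrality gap of a natural linear relaxation. The main step turns every integrality gap instance into a matching NP-hardness result.**

**For ordinary netlists in the RC-delay model we obtain closed formulas. For any fixed set of sizes, with largest ratio $r$ between consecutive sizes, the approximation threshold for the delay is $r$ unless P = NP. If the influence of each gate on a path is small compared with the cycle time divided by the logarithm of the number of paths, the threshold for randomized algorithms tends to $(1+r)^2/(4r)$ unless NP = RP.**

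***Index Terms*—Gate sizing, threshold voltage, approximation algorithms, hardness of approximation, integrality gap, min-max optimization**

## I. Introduction

In the cell selection problem, a size and a threshold voltage ($V_t$) have to be chosen for every gate of a chip so that all signal paths meet the cycle time and the power consumption is minimum. With continuous sizes, one $V_t$ level and RC delays, the problem is convex after a change of variables [13] and can be solved by Lagrangian relaxation [6]. Daboul, Hähnle, Held and Schorr [7] treat every signal path as a resource in a min-max resource sharing problem. This gives them a fast algorithm whose delay and power are within a factor $1+\epsilon$ of the target.

Real libraries are finite, and their delay tables are not convex. The successful tools for this case, including the discrete algorithm of [7], are heuristics [14], [18]. Rounding a continuous solution can cause large timing violations [16], and [7] points out that a useful convex relaxation covering both sizes and $V_t$ levels is missing.

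Discrete sizing is strongly NP-hard [19]. An approximation scheme for the delay exists if every logic level has a bounded number of gates [20]. With separable delays, $V_t$ assignment is a discrete time-cost tradeoff problem, for which bicriteria guarantees [27], guarantees in terms of the depth [8], [9], and lower bounds [8], [28] are known. To our knowledge, no tight guarantee was known once the delay of a gate depends on the cells of other gates.

Our starting point is the path formulation of [7]. We show that the freedom to constrain many paths at once makes a linear relaxation as strong as any polynomial-time algorithm. We prove the following results.

- For every fixed library with positive tables, rounding the linear relaxation by a look-up table attains its integrality gap in delay and power up to a factor $1+\epsilon$. The gap can be computed to any precision (Theorem 2). The tables may describe sizes and $V_t$ levels together and need not be convex.
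- For every fixed library, every pair of guarantees beyond the integrality gap is NP-hard to attain on general timing graphs (Theorem 6). This is our main result.
- For netlists with RC delays and any fixed set of sizes, it is NP-hard to beat the largest ratio $r$ between consecutive sizes, even with unlimited power. Rounding down matches this bound (Theorems 8 and 11).
- For such netlists of vanishing granularity, a parameter defined in Section IV, the threshold for randomized algorithms drops to $(1+r)^2/(4r)$ (Theorems 8 and 11). For sizes that are consecutive powers of two, the two thresholds are $2$ and $9/8$.

In Theorem 6 a gate may influence edges in different parts of the timing graph. The formulation in [7] permits this, but a flat netlist does not. Theorem 11 therefore uses a separate reduction, which produces flat netlists.

Integrality gaps have been converted into hardness results before. Raghavendra [23] did so for semidefinite relaxations of constraint satisfaction problems, and [10], [11], [17] for linear relaxations of certain classes of them. These reductions start from Unique Games, and a recent preprint obtains the threshold for vertex cover from P ≠ NP alone [21]. All these results optimize a single sum, whereas the delay of a chip is a maximum of many sums. Simultaneous optimization of a few sums is studied in [4]. Closest to our lower bounds are the results on $(2+\epsilon)$-SAT [2], rainbow coloring [15] and vector scheduling [26], which concern particular constraints. Theorem 6 applies to the maximum of sums of any fixed nonnegative cost functions, and it needs only the standard label cover problem.

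Our upper bounds adapt known techniques. Rounding by a table of constant size follows [17], [24], and randomized rounding goes back to [22].

Section II defines the problem. Section III treats arbitrary libraries, and Section IV treats netlists in the RC-delay model.

## II. Problem formulation

A *library* $\mathcal L$ has finitely many gate kinds, each with a nonempty set of at most $q$ *cells*. It also has a finite nonempty set of *delay tables* and a finite set of *power tables*. A delay table $c$ is a nonnegative rational function of $k\ge1$ cells of prescribed kinds. In estimates, $k$ denotes the largest number of arguments. A power table $p$ is such a function of one cell.

An *instance* has a set $\mathcal G$ of gates. Each gate $g$ has a kind and hence a set $X_g$ of cells. A *solution* $x$ selects a cell $x_g\in X_g$ for every gate. A *term* $\tau=(c;g_1,\dots,g_k)$ applies a delay table to gates of the right kinds, not necessarily distinct. Its value is $\tau(x):=c(x_{g_1},\dots,x_{g_k})$.

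The instance further has an acyclic timing graph $G=(V,E)$ with edge delays
$$delay_e(x)=\sum_\tau w_{e,\tau}\,\tau(x),\qquad w_{e,\tau}\in\mathbb Q_{\ge0}.$$
For each gate, $power_g$ is a nonnegative rational combination of power tables. With $\mathscr P$ the set of maximal paths in $G$, let
$$delay(x):=\max_{P\in\mathscr P}\sum_{e\in E(P)}delay_e(x),\qquad power(x):=\sum_{g\in\mathcal G}power_g(x_g).$$
For a cycle time $T>0$, the cell selection problem is
$$\mathrm{OPT}:=\min\{power(x): delay(x)\le T\}.\tag{1}$$

This covers the RC-delay model with any finite choice of sizes and $V_t$ levels. It also covers nonlinear delay rules in which an edge depends on a bounded number of gates and the wire parameters take finitely many values.

Let $\alpha,\beta\ge1$. An *$(\alpha,\beta)$-approximation algorithm* returns, whenever (1) is feasible, a solution with $delay(x)\le\alpha T$ and $power(x)\le\beta\cdot\mathrm{OPT}$. The library and the accuracy $\epsilon$ are fixed throughout and are not part of the input. We write $[n]=\{1,\dots,n\}$.

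## III. Cell selection with an arbitrary library

### A. The Linear Relaxation

A *fractional solution* $y$ gives each gate a rational probability distribution $y_g$ on $X_g$. We extend a table to distributions by
$$\hat c(y_1,\dots,y_k):=\min\ \mathbb E\,c(Z_1,\dots,Z_k),\tag{2}$$
where the minimum is over all joint distributions in which each $Z_i$ has distribution $y_i$. For a power table, $\hat p$ is the expectation. Replacing all tables by their extensions defines $\hat\tau(y)$, $\widehat{delay}(y)$ and $\widehat{power}(y)$. The problem
$$\min\{\widehat{power}(y):\widehat{delay}(y)\le T\}\tag{3}$$
is a relaxation of (1). With one joint distribution per term and one arrival time per vertex, it is a linear program of polynomial size.

The *rounding region* $\Omega(\mathcal L)$ is the set of all pairs $\alpha,\beta\ge1$ such that, for every instance and every fractional solution $y$, some solution $x$ satisfies
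$$delay(x)\le\alpha\cdot\widehat{delay}(y)\quad\text{and}\quad power(x)\le\beta\cdot\widehat{power}(y).\tag{4}$$
Its boundary is the integrality gap of (3) in the two criteria.

### B. Rounding by Table Look-Up

In this subsection all table entries are positive. Let $\rho$ be the largest ratio between two entries of one table.

For $N\in\mathbb N$, a *grid point* is a gate kind together with a distribution on its cells whose probabilities are multiples of $1/N$. A *rounding table* $\varphi$ maps each grid point to a cell of its kind. It is *$\alpha$-safe* if
$$c(\varphi(z_1),\dots,\varphi(z_k))\le\alpha\,\hat c(z_1,\dots,z_k)$$
for all delay tables $c$ and all grid points $z_1,\dots,z_k$ of the right kinds.

Let $\Omega_N$ be the set of pairs $\alpha,\beta\ge1$ for which some probability distribution on $\alpha$-safe rounding tables satisfies
$$\mathbb E\,p(\varphi(z))\le\beta\,\hat p(z)\tag{5}$$
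for all power tables $p$ and all grid points $z$ of the right kind. Membership in $\Omega_N$ is a finite linear program that depends only on the library and on $N,\alpha,\beta$.

**Lemma 1.** *If all table entries are positive, then $\Omega(\mathcal L)\subseteq\Omega_N$ for every $N$.*

*Proof.* Let $(\alpha,\beta)\in\Omega(\mathcal L)$. Take one gate per grid point, and let $y$ assign to each gate the distribution of its grid point. For every possible term $\tau$, add an isolated edge of delay $\tau(x)/\hat\tau(y)$. Then $\widehat{delay}(y)=1$. The solutions of this instance are the rounding tables, and those of delay at most $\alpha$ are the $\alpha$-safe ones.

Give gate $z$ the power function $\sum_p w_{p,z}\,p$, with arbitrary rational weights $w\ge0$. By (4), some $\alpha$-safe $\varphi$ satisfies
$$\sum_{p,z}w_{p,z}\bigl(p(\varphi(z))-\beta\hat p(z)\bigr)\le0.$$
There are finitely many $\varphi$, so the same holds for all real $w\ge0$. The minimax theorem yields (5). □

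**Algorithm 1** Cell selection by table look-up

**Input:** A feasible instance of (1). The parameters $\alpha$ and $N$ are fixed.

**Output:** A solution $x$.

```
1: Compute an optimum solution y of (3).
2: For each gate g, find a grid point z_g that differs from y_g
   by at most 1/N in every coordinate.
3: for each α-safe rounding table φ do
4:     form the solution x with x_g = φ(z_g) for all g;
5: end for
6: return a solution of minimum power among these;
```

**Theorem 2.** *Let all table entries be positive, $\epsilon>0$ and $N\ge kq\rho/\epsilon$. For every $(\alpha,\beta)\in\Omega(\mathcal L)$, Algorithm 1 is a polynomial-time $((1+\epsilon)\alpha,(1+\epsilon)\beta)$-approximation algorithm. Moreover,*
$$(1+\epsilon)\,\Omega_N\subseteq\Omega(\mathcal L)\subseteq\Omega_N.$$

*Proof.* The total variation distance between $y_g$ and $z_g$ is at most $q/N$. For a term $\tau$ with table $c$, take a random tuple attaining the minimum in (2) for $y$. We can turn it into a tuple with the marginals prescribed by $z$ while changing it with probability at most $kq/N$. Thus
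$$\hat\tau(z)\le\hat\tau(y)+\frac{kq}{N}\max c\le(1+\epsilon)\hat\tau(y),$$
and likewise for power tables.

Every solution formed in line 4 therefore has delay at most $(1+\epsilon)\alpha\cdot\widehat{delay}(y)$. If $(\alpha,\beta)\in\Omega_N$, then by (5) one of them has power at most $(1+\epsilon)\beta\cdot\widehat{power}(y)$. This holds for every fractional solution $y$, which proves the first inclusion. Lemma 1 gives the second inclusion and the approximation guarantee. The number of rounding tables does not depend on the instance. □

### C. Two Tools

A *label cover* instance is a bipartite graph with sides $\mathcal A$ and $\mathcal B$ and a map $\pi_{ab}:[L]\to[R]$ for each edge $ab$. A labeling $\sigma$ assigns labels from $[L]$ to $\mathcal A$ and labels from $[R]$ to $\mathcal B$. It satisfies the edge $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$.

**Lemma 3** (Arora et al. [1], Raz [25]; see [26, Theorem 2.7])**.** *For every $\delta>0$ there are constants $L,R,D\ge2$ such that the following two cases are NP-hard to distinguish, for biregular label cover instances with degrees between $1$ and $D$: some labeling satisfies all edges, or every labeling satisfies less than a $\delta$ fraction of the edges.*

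**Lemma 4** (Efron–Stein and McDiarmid; see [5])**.** *Let $h$ be a function of independent random variables. Suppose that changing the $i$-th variable changes $h$ by at most $\Delta_i$. Then $\operatorname{Var}h\le\sum_i\Delta_i^2$, and*
$$\Pr[h>\mathbb Eh+t]\le\exp\Bigl(-2t^2\Big/\sum_i\Delta_i^2\Bigr)\qquad(t>0).$$

### D. Blocks

From now on, table entries may be zero. Let $\alpha,\beta\ge1$ with $(\alpha,\beta)\notin\Omega(\mathcal L)$. Fix an instance $I_0$ with gate set $\mathcal G_0$ and a fractional solution $y$ for which no solution satisfies (4).

As $I_0$ has finitely many solutions, we may increase $\alpha$ and $\beta$ slightly to make them rational. For the same reason there are rationals $T_0>\widehat{delay}(y)$ and $B_0>\widehat{power}(y)$ such that, for all solutions $x$ of $I_0$,
$$delay(x)\le\alpha T_0\quad\Longrightarrow\quad power(x)>\beta B_0.\tag{6}$$
Let $W$ be the sum of all weights $w_{e,\tau}$ of $I_0$, and let $c_{\max}\ge1$ bound all delay table entries. Choose a rational $\eta\in(0,1)$ so small that
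$$\widehat{delay}(y)+2\eta W\le T_0\quad\text{and}\quad B:=(1-\eta)^2B_0\ge\widehat{power}(y).\tag{7}$$
Put $\delta_0:=\eta^3/(qk^2c_{\max}^2)$.

For $R\in\mathbb N$, a *block* consists of the following.

- It has a gate $(g,u)$, of the same kind as $g$, for every $g\in\mathcal G_0$ and $u\in X_g^R$.
- It has a term $(c;(g_1,u^1),\dots,(g_k,u^k))$ for every term $(c;g_1,\dots,g_k)$ of $I_0$ and all $u^1,\dots,u^k$.

A solution $f$ of the block has power
$$pow(f):=\sum_{g\in\mathcal G_0}\mathbb E_{u\sim y_g^R}\ power_g(f(g,u)),$$
where $y_g^R$ is the product distribution. Each label $i\in[R]$ defines a solution $\chi^i$ by $\chi^i(g,u):=u_i$. It satisfies $pow(\chi^i)=\widehat{power}(y)\le B$.

For a solution $f$, let $U(f)$ be the set of probability distributions $\nu$ on $[R]$ such that
$$\tau(f)\le\alpha\sum_{i=1}^R\nu_i\bigl(\tau(\chi^i)+\eta\bigr)\quad\text{for all terms }\tau\text{ of the block}.\tag{8}$$
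This set is compact and convex. The next lemma shows that, if $f$ has low power, every member of $U(f)$ puts noticeable weight on some label. It is essential that $\delta_0$ does not depend on $R$.

**Lemma 5.** *If some $\nu\in U(f)$ satisfies $\|\nu\|_2^2\le\delta_0$, then $pow(f)>\beta B/(1-\eta)$.*

*Proof.* We extract a solution $x$ of $I_0$ from $f$. Call a cell *frequent* for $g$ if $f(g,u)$ equals this cell with probability at least $\eta/q$ for $u\sim y_g^R$. The frequent cells have total probability at least $1-\eta$. Let $x_g$ be a frequent cell that minimizes $power_g$. Then
$$pow(f)\ge(1-\eta)\,power(x).\tag{9}$$

Let $Y_g:=\{v\in X_g^R: f(g,v)=x_g\}$, and define the weighted distance
$$h_g(u):=\min_{v\in Y_g}\ \sum_{i:\,u_i\ne v_i}\nu_i.$$
A standard concentration argument shows that this distance is small on average. Changing $u_i$ changes $h_g$ by at most $\nu_i$, so Lemma 4 gives $\operatorname{Var}h_g\le\delta_0$ under $y_g^R$. On the other hand, $h_g$ vanishes with probability at least $\eta/q$, so $\operatorname{Var}h_g\ge(\eta/q)(\mathbb Eh_g)^2$. Hence
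$$\mathbb Eh_g\le\sqrt{q\delta_0/\eta}=\frac{\eta}{kc_{\max}}.\tag{10}$$

Consider a term $\tau=(c;g_1,\dots,g_k)$ of $I_0$ and a joint distribution attaining $\hat\tau(y)$ in (2). Draw $R$ independent samples from it and write them as the columns of a matrix with rows $u^1,\dots,u^k$. Row $u^m$ has distribution $y_{g_m}^R$. Let $v^m\in Y_{g_m}$ attain the minimum in $h_{g_m}(u^m)$. Applying (8) to the block term on the gates $(g_m,v^m)$ gives
$$\begin{aligned}\tau(x)&=c\bigl(f(g_1,v^1),\dots,f(g_k,v^k)\bigr)\\
&\le\alpha\Bigl(\eta+\sum_i\nu_i\,c(v^1_i,\dots,v^k_i)\Bigr)\\
&\le\alpha\Bigl(\eta+\sum_i\nu_i\,c(u^1_i,\dots,u^k_i)+c_{\max}\sum_{m=1}^kh_{g_m}(u^m)\Bigr).\end{aligned}$$
Taking expectations and using (10), we get $\tau(x)\le\alpha(\hat\tau(y)+2\eta)$.

Summing along any path and using (7) shows $delay(x)\le\alpha T_0$. Now (6) and (9) give $pow(f)>(1-\eta)\beta B_0=\beta B/(1-\eta)$. □

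### E. Every Integrality Gap Is a Hardness Gap

We now connect blocks by paths. The paths are chosen so that linear programming duality produces the distributions in (8). Weights on coordinates also arise by duality in the theory of valued constraints [3]. Here we obtain a whole convex set of weight vectors, and we decode a label from its point of minimum norm.

**Theorem 6.** *Let $\mathcal L$ be any library and let $\alpha,\beta\ge1$ with $(\alpha,\beta)\notin\Omega(\mathcal L)$. Unless P = NP, problem (1) has no polynomial-time $(\alpha,\beta)$-approximation algorithm. This holds even if the timing graph is a disjoint union of paths of bounded length and every gate influences a bounded number of edges, with bounds depending on $\mathcal L,\alpha,\beta$.*

*Proof.* We use the constants of Section III-D and a label cover instance from Lemma 3 with $\delta:=\eta\delta_0$.

*1) Construction:* Take one block for each $b\in\mathcal B$. For a solution $x$, let $f_b$ be its restriction to block $b$, and set
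$$power(x):=\frac1{|\mathcal B|}\sum_{b\in\mathcal B}pow(f_b).$$
For $a\in\mathcal A$, let $\mathcal T_a$ be the set of all terms in the blocks of the neighbors of $a$. For such a term $\tau$, lying in block $b$, and for $j\in[L]$, put $m_{\tau,j}:=\tau(\chi^{\pi_{ab}(j)})+\eta>0$. Then
$$Q_a:=\Bigl\{w\in\mathbb R_{\ge0}^{\mathcal T_a}:\ \sum_{\tau}w_\tau m_{\tau,j}\le1\ \text{ for all }j\in[L]\Bigr\}$$
is a rational polytope with a description of constant size.

For every $a$ and every nonzero vertex $w$ of $Q_a$, add a separate path to the timing graph. It has one edge of delay $w_\tau\tau(x)$ for each $\tau$ with $w_\tau>0$. Set $T:=1$. The instance can be built in polynomial time. It has the stated structure because $L$, $R$ and the degrees are bounded.

*2) Completeness:* Suppose that $\sigma$ satisfies all edges, and choose $f_b:=\chi^{\sigma(b)}$. The path for $a$ and $w$ has delay at most $\sum_\tau w_\tau m_{\tau,\sigma(a)}\le1$. Thus the instance is feasible and $\mathrm{OPT}\le B$.

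*3) Soundness:* Suppose that some $x$ has $delay(x)\le\alpha$ and $power(x)\le\beta B$. We construct a labeling that satisfies at least a $\delta$ fraction of the edges.

For each $a$ we have $\max\{\sum_\tau w_\tau\tau(x):w\in Q_a\}\le\alpha$, since the maximum is attained at a vertex. By duality there is $\lambda\in\mathbb R^L_{\ge0}$ with
$$\sum_j\lambda_j\le\alpha\quad\text{and}\quad\tau(x)\le\sum_j\lambda_jm_{\tau,j}\quad(\tau\in\mathcal T_a).$$
Increase $\lambda$ until its sum is $\alpha$, and let $\mu_a:=\lambda/\alpha$. This is a probability distribution on $[L]$. For a neighbor $b$, let $\mu_{ab}$ be its image under $\pi_{ab}$. The inequalities for the terms of block $b$ say precisely that $\mu_{ab}\in U(f_b)$.

In particular, $U(f_b)$ is nonempty. Let $\nu_b$ be its point of minimum Euclidean norm. By convexity, $\langle\nu-\nu_b,\nu_b\rangle\ge0$ for all $\nu\in U(f_b)$. Therefore
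$$\langle\mu_{ab},\nu_b\rangle\ge\|\nu_b\|_2^2\quad\text{for every edge }ab.\tag{11}$$

Call $b$ *heavy* if $\|\nu_b\|_2^2>\delta_0$. By Lemma 5, every other block has power greater than $\beta B/(1-\eta)$. The average power of a block is at most $\beta B$, so at least an $\eta$ fraction of $\mathcal B$ is heavy. By regularity, at least an $\eta$ fraction of the edges have a heavy endpoint.

Draw all labels independently, $\sigma(a)$ from $\mu_a$ and $\sigma(b)$ from $\nu_b$. The edge $ab$ is satisfied with probability $\langle\mu_{ab},\nu_b\rangle$. By (11), the expected fraction of satisfied edges is at least $\eta\delta_0=\delta$.

*4) Decision:* In the first case of Lemma 3, an $(\alpha,\beta)$-approximation algorithm returns a solution with delay at most $\alpha$ and power at most $\beta B$. In the second case no such solution exists. Running the algorithm for its polynomial time bound and checking the output distinguishes the cases. □

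Theorems 2 and 6 together determine the attainable guarantees for every library with positive entries, except possibly on the boundary of $\Omega(\mathcal L)$.

### F. An Example with Two Threshold Voltages

Let a fast cell have delay $1$ and power $p_0>1$, and let a slow cell have delay $d_0>1$ and power $1$. For $1\le\alpha<d_0$,
$$(\alpha,\beta)\in\Omega(\mathcal L)\iff\beta\ge\frac{p_0}{1+(p_0-1)t_\alpha},\qquad t_\alpha:=\frac{d_0(\alpha-1)}{\alpha(d_0-1)}.$$
Indeed, suppose that $y_g$ chooses the fast cell with probability $t$. The slow cell stays within a factor $\alpha$ of the fractional delay exactly if $t\le t_\alpha$. Choosing the fast cell only when $t>t_\alpha$ proves sufficiency. One gate with $t$ slightly above $t_\alpha$ proves necessity. Theorem 6 turns this one-gate example into hard instances, in which gates occur on several edges.

## IV. Gate sizing in the RC-delay model

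A *netlist* is an acyclic digraph on the gates, and $\Gamma^+(g)$ is the set of successors of $g$. All gates choose their size from a fixed finite set $S\subset\mathbb Q_{>0}$ with $|S|\ge2$. With $load_g(x):=\sum_{h\in\Gamma^+(g)}x_h$, the delay of gate $g$ is
$$\kappa_g+\frac{a_g}{x_g}+b_g\,load_g(x)+c_g\,\frac{load_g(x)}{x_g},\tag{12}$$
where the four coefficients are nonnegative rationals. This is the model of [7, Section III-G] with equal coefficients on all edges that leave a gate.

The set $\mathscr P$ now consists of all maximal paths of the netlist, and the delay of a path is the sum of its gate delays. The power is a nonnegative linear function of the sizes. This is a special case of Section II with the tables $1$, $1/x_g$, $x_h$ and $x_h/x_g$.

Let $r$ be the largest ratio between consecutive elements of $S$, and let
$$K(r):=\frac{(1+r)^2}{4r}<r,\qquad\rho:=\Bigl(\frac{\max S}{\min S}\Bigr)^2.$$
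Let $\Delta$ be the largest amount by which resizing one gate can change the delay of one path. The *granularity* of an instance is $\Delta\ln(2|\mathscr P|)/T$.

### A. Rounding a Continuous Solution

**Lemma 7.** *For a feasible instance and $\epsilon>0$, one can compute in polynomial time sizes $\bar x_g\in[\min S,\max S]$ with $delay(\bar x)\le(1+\epsilon/r)T$ and $power(\bar x)\le\mathrm{OPT}$.*

*Proof.* Solve (3), and let $\tilde x_g$ be the geometric mean of the sizes under $y_g$. All tables are monomials, so Jensen's inequality gives $\tau(\tilde x)\le\hat\tau(y)$ for every term, and $power(\tilde x)\le\widehat{power}(y)$. Choose rationals $\bar x_g$ with $\max\{\min S,\ \tilde x_g/(1+\epsilon/r)\}\le\bar x_g\le\tilde x_g$. □

**Theorem 8.** *Let $0<\epsilon\le1$. For netlists with delays (12):*

*(a) there is a polynomial-time $(r+\epsilon,\,1)$-approximation algorithm;*

*(b) on instances of granularity at most $\epsilon^2/(\rho\log_2(4/\epsilon))$, there is a randomized $(K(r)+2\epsilon,\,1+\epsilon)$-approximation algorithm with polynomial expected running time.*

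*Proof.* Take $\bar x$ from Lemma 7. For (a), round every size down to $S$. The power does not increase, and each term grows by a factor of at most $r$.

For (b), let $s<s'$ be consecutive sizes with $s\le\bar x_g\le s'$. Choose $x_g\in\{s,s'\}$ with $\mathbb Ex_g=\bar x_g$, independently for all gates. Then
$$\mathbb E\frac1{x_g}=\frac{s+s'-\bar x_g}{ss'}\le\frac{(s+s')^2}{4ss'\,\bar x_g}\le\frac{K(r)}{\bar x_g}.$$
By independence, every path has expected delay at most $(K(r)+\epsilon)T$.

Fix a path, and let $\Delta_g\le\Delta$ be the largest change of its delay caused by resizing $g$. Every term contains at most two gates and never exceeds $\rho$ times its value in a feasible solution. Hence $\sum_g\Delta_g\le2\rho T$ and $\sum_g\Delta_g^2\le2\rho\Delta T$. By Lemma 4, the path delay exceeds $(K(r)+2\epsilon)T$ with probability at most
$$\exp\Bigl(-\frac{\epsilon^2T}{\rho\Delta}\Bigr)\le(2|\mathscr P|)^{-\log_2(4/\epsilon)}\le\frac{\epsilon}{4|\mathscr P|}.$$
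By Markov's inequality, $power(x)\le(1+\epsilon)\mathrm{OPT}$ with probability at least $\epsilon/2$; more precisely, this holds with $power(\bar x)$ in place of $\mathrm{OPT}$. Both bounds can thus be checked, and they hold together with probability at least $\epsilon/4$. Repeat until they do. □

### B. Slot Systems

In a netlist, a gate drives one load and cannot be reused in unrelated paths. We therefore let many gates share an interval between two arrival times. The following problem describes these intervals.

A *slot system* has a set $\mathcal B$ of *rows*. Each row has $\Lambda$ *layers* with $n$ *slots* each, so the slots are the triples in $\mathcal B\times[\Lambda]\times[n]$. The system also has a family of *chains*. A chain is a sequence of $L\ge2$ slots with strictly increasing layers. A *hitting set* is a set of slots that meets every chain.

The next proof uses partitions in the manner of the reduction for set cover in [12].

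**Lemma 9.** *For every $n\ge3$ there are constants $\Lambda$ and $L$ such that the following two cases are NP-hard to distinguish, even if every slot lies in a bounded number of chains.*

*(i) Some hitting set contains exactly one slot in each layer of each row.*

*(ii) Every hitting set contains at least $(n-2)\Lambda$ slots of some row.*

*Proof.* Choose $t\in\mathbb N$ with $n(1-1/n)^t\le1/n$, and apply Lemma 3 with $\delta=1/t$. The rows are the vertices in $\mathcal B$. Let $\Lambda\ge ntL$ be a multiple of $n^R$, and let $h_1,\dots,h_\Lambda$ list every map $[R]\to[n]$ equally often. The *code* of label $i\in[R]$ in row $b$ is
$$C(b,i):=\{(b,\ell,h_\ell(i)):\ell\in[\Lambda]\}.$$
For each $a\in\mathcal A$, consider all choices of slots $o_1,\dots,o_L$ in distinct layers such that each $o_j$ lies in $C(b,\pi_{ab}(j))$ for some neighbor $b$ of $a$, which may depend on $j$. Every such choice, sorted by layer, is a chain. As the degrees are bounded, each slot lies in a bounded number of chains.

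If $\sigma$ satisfies all edges, then $\bigcup_bC(b,\sigma(b))$ contains the slot $o_{\sigma(a)}$ of every chain of $a$. This gives (i).

Now suppose that every labeling satisfies less than a $1/t$ fraction of the edges. Let $H$ be a hitting set, and put
$$J_b:=\{i\in[R]:|C(b,i)\setminus H|<L\}.$$
Every $a$ has a label $j$ with $\pi_{ab}(j)\in J_b$ for all neighbors $b$. Otherwise, for each $j$, one of the admissible codes would have $L$ slots outside $H$, all in different layers. We could then greedily choose a chain that avoids $H$.

Give each $a$ such a label, and give each $b$ a uniformly random label from $J_b$. If all $|J_b|$ were at most $t$, the expected fraction of satisfied edges would be at least $1/t$. Hence some $J_b$ contains $t$ distinct labels, which we fix.

The map $h_\ell$ misses a value of $[n]$ on these labels for at most $n(1-1/n)^t\Lambda\le\Lambda/n$ layers $\ell$. In at most $tL\le\Lambda/n$ layers, one of their codes has a slot outside $H$. In every other layer, all $n$ slots of row $b$ lie in $H$. This gives (ii). □

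### C. From Slot Systems to Netlists

Fix consecutive sizes $s$ and $s'=rs$ in $S$, a slot system, and $N\in\mathbb N$. We define a *parallel* and a *serial* netlist.

*1) Connectors:* Order the slots of each row by layer, and by index within a layer. Place a *connector* gate of delay zero before the first slot, between any two consecutive slots, and after the last slot. Each connector drives the next connector of its row.

*2) Groups:* For every chain and every $m\in[L]$, create a *group* $F_m$ of $N$ new gates in the $m$-th slot of the chain. In the parallel netlist, each of these gates is driven by the connector before the slot and drives the connector after it. In the serial netlist, the group forms a directed path from the first of these connectors to the second. In both netlists, every gate of $F_m$ also drives every gate of $F_{m+1}$, for $m<L$.

*3) Delays:* A gate $g\in F_m$ has delay
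$$\frac{load_g(x)}{Ns}\ \ (m=1),\qquad\frac{load_g(x)}{Nx_g}\ \ (1<m<L),\qquad\frac{s'}{x_g}\ \ (m=L).$$

All delays have the form (12). The netlists are acyclic, because each edge moves forward within a row or leads to a later layer. A chain starts with a fixed drive strength $s$ and ends with a fixed load $s'$, so its sizes have to cross the gap between $s$ and $s'$ somewhere.

Let $(\omega,\psi):=(1,r)$ for the parallel netlist and $(\omega,\psi):=(N,K(r))$ for the serial netlist. Put
$$T:=\omega\Lambda(n-1+r)(1+1/N).$$

**Lemma 10.** *In case (i) of Lemma 9, some solution has delay at most $T$. In case (ii), every solution has delay at least $\psi\,\omega\Lambda(n-2)$.*

*Proof.* Let $H$ be a hitting set as in (i). For each chain choose $m^*$ such that its $m^*$-th slot lies in $H$. Give size $s$ to $F_1,\dots,F_{m^*}$ and size $s'$ to the later groups. All connectors get size $s$.

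A group gate has exactly one successor outside the next group of its chain, and this successor is not larger than the gate itself. So gates in $F_{m^*}$ have delay at most $r+1/N$, and all other group gates have delay at most $1+1/N$. A path changes rows only when it moves to a later layer. In each layer it therefore meets groups of only one row, at most one group per slot, and at most $\omega$ gates per group. Only one of these $n$ slots lies in $H$. Hence the path has delay at most $T$.

For the second claim, fix any solution. Call a group *slow* if it contains a path of delay at least $\psi\omega$ between the two connectors of its slot. We show that every chain has a slow group. Put $z_1:=s$ and $z_{L+1}:=s'$.

In the parallel netlist, let $z_m$ be the smallest size in $F_m$ for $2\le m\le L$. No size lies strictly between $s$ and $s'$, so some $m\in[L]$ has $z_m\le s$ and $z_{m+1}\ge s'$. A smallest gate of $F_m$ then has delay at least $z_{m+1}/z_m\ge r$.

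In the serial netlist, let $z_m$ be the average size in $F_m$ for $2\le m\le L$, and let $\bar s:=(s+s')/2$. Some $m\in[L]$ has $z_m\le\bar s\le z_{m+1}$. Every size $\xi\in S$ satisfies $(\xi-s)(\xi-s')\ge0$, that is, $1/\xi\ge(s+s'-\xi)/(ss')$. The average gate delay in $F_m$ is therefore at least
$$z_{m+1}\cdot\frac{s+s'-z_m}{ss'}\ge\frac{\bar s^2}{ss'}=K(r).$$
For $m=1$ the left-hand side is $z_2/s$, so this case is included.

The slots that contain a slow group thus form a hitting set. In case (ii), some row has at least $(n-2)\Lambda$ of them. A path along this row through one slow group in each of these slots has the claimed delay. □

### D. The Two Thresholds

**Theorem 11.** *Fix $S$ and $\epsilon,\theta>0$. For netlists with delays (12), it is NP-hard to distinguish instances that have a solution of delay at most $T$ from*

*(a) instances in which every solution has delay greater than $(r-\epsilon)T$, even if depth, fan-in and fan-out are bounded by constants depending on $S$ and $\epsilon$;*

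*(b) instances in which every solution has delay greater than $(K(r)-\epsilon)T$, even if the granularity is at most $\theta$.*

*Proof.* For $N\ge n$, the ratio between the two bounds in Lemma 10 is at least
$$\psi\cdot\frac{n-2}{(n-1+r)(1+1/n)}.$$
This exceeds $\psi-\epsilon$ for a large constant $n$. Fix such an $n$ and apply Lemma 9.

For (a), take the parallel netlist with $N=n$. Its depth is at most $2n\Lambda+1$. Its degrees are bounded because each slot lies in a bounded number of chains.

For (b), take the serial netlist, with $N$ at least $n$ and at least the size of the slot system. There are $O(N^2)$ gates, each of delay $O(1)$. A path contains at most $n\Lambda N$ group gates, and resizing one gate changes the delay of any other gate by $O(1/N)$. Thus $\Delta=O(1)$.

A path visits at most $n\Lambda+1$ connectors and at most $n\Lambda$ groups. It is determined by these connectors and by its first and last gate in each group. Hence $|\mathscr P|\le N^{O(1)}$. Since $T\ge N$, the granularity is $O(\log N/N)$. It is at most $\theta$ once $N$ also exceeds a suitable constant. The reduction takes polynomial time. □

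Theorem 11 places no limit on the power. It shows that the delay guarantee of Theorem 8(a) is best possible unless P = NP, and that of Theorem 8(b) unless NP = RP.

The theorem remains true if all coefficients in (12) must be positive, since a sufficiently small perturbation preserves the gaps. It also remains true if further $V_t$ levels are offered that only increase the delays.

## V. Conclusion

For every fixed library with positive tables, the linear relaxation (3) determines how well cell selection on general timing graphs can be approximated. Unless P = NP, no stronger polynomial-time method has a better worst-case guarantee. For flat netlists with RC delays, the threshold is the largest ratio between consecutive sizes. The $(1+\epsilon)$-guarantee for continuous sizing therefore extends to no fixed set of two or more sizes, and the worst-case guarantee improves only when the widest gap between sizes is narrowed.

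These are worst-case results. Algorithm 1 enumerates a constant but very large number of tables and is not meant as a practical tool. The thresholds for flat netlists with general delay tables remain open, as does the full tradeoff between delay and power for flat netlists with several $V_t$ levels.
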